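# On the optimality gap of constant controls for saturating monotone systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear positive systems in which the control multiplies the state through a diagonal matrix, a constant control is known to be optimal. We determine what remains of this fact under saturation. We consider cooperative systems with $n$ states whose rates are nonincreasing in the state, whose nodes are all reachable from the disturbance, and in which nonnegative drug doses add to the removal rates. Networked SIS epidemics and logistic mutation models are examples. The cost is the worst-case long-run quadratic cost under disturbances of unit power, with an entrywise nonnegative state weight and a diagonal control weight. We prove that the best constant control is within a factor $(\tfrac12+o(1))\ln n$ of every controller, even one that knows the disturbance in advance. The constant $\tfrac12$ is sharp, already for periodic pulses of a single drug. The proof rests on a node-by-node comparison that is asymptotically sharp for every $L_p$ measure of the dose, $1\le p<\infty$. For constant disturbances and linear state costs, this comparison also gives an algorithm with a guarantee against all time-varying controls.

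## 1. Introduction

This paper concerns the scheduling of drugs that act on a network of mutating strains or infecting populations. When the network is a linear positive system and the drugs change only the death rates, the design problem is convex [2–4]. Dhingra, Colombino, Jovanović, Rantzer, and Smith [1] used this convexity to show that a constant dose minimizes the induced power norm. In that model there is nothing to gain from scheduling.

Linear models describe small populations. When an infection cannot be eradicated, its level is set by saturation, as in the networked susceptible–infected–susceptible (SIS) model [5]. Saturation appears even for the model of [1] if one asks for the probability of treatment failure instead of the expected viral load. These systems are monotone, but convexity is lost.

Much less is known about them. The survey [6, Problem 14] lists optimal time-varying curing of an SIS network as an open problem, together with most of its variants. The static design problem is nonconvex, and [7] gives relaxations that are exact under additional conditions. Dynamic policies have been analyzed for the stochastic SIS process [8], where the objective is the extinction time. Recent work on the gain of entrainment compares periodic and constant inputs of equal mean in the ribosome flow model [9] and in cascades [10]. We are not aware of an earlier sharp bound on the advantage of time-varying doses in general saturating networks.

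We show that this advantage is unbounded and that it grows exactly logarithmically with the number of states. The results hold for the cooperative, density-dependent systems of Assumption 1, with nonnegative doses that only increase removal rates.

- Under a constant disturbance, a constant dose of $(2+\ln(2n+1))/\varepsilon$ times the mean dose matches any schedule at every node, up to a factor $1/(1-\varepsilon)$ in the long-run load (Theorem 4).
- For the criterion of [1] with a diagonal control weight, the best constant control is within a factor $(\tfrac12+o(1))\ln n$ of every open-loop, feedback, or noncausal controller (Theorem 6).
- Both leading constants are attained asymptotically by SIS networks with one drug (Theorem 8).

The factors do not depend on the rates, the graph, or the number of drugs.

Applying convex or concave functions to the ratio of two solutions is the relative entropy method for linear positive equations [11]. Averaging a logarithm is a known way to compare periodic and constant coefficients [12]. The new ingredients are a family of test functions that interpolates between the linear and logarithmic scales, and a flow argument that stops the interpolation at a scale of order $n$.

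Section 2 formulates the problem. Section 3 proves the comparison theorem and derives an algorithm. Section 4 treats worst-case disturbances and feedback. Section 5 discusses drug therapy and constructs the extremal networks, and Section 6 concludes.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries

Inequalities, powers, and scalar functions of vectors are understood entrywise. We write $\wedge$ and $\vee$ for the entrywise minimum and maximum, $\mathbf 1$ for the vector of ones, and $\mathrm e_i$ for the $i$th unit vector. Input signals are nonnegative, measurable, and locally bounded. We set

$$
\langle w\rangle_T:=\frac1T\int_0^Tw(t)\,\mathrm dt,\qquad \|w\|_{\rm pow}^2:=\limsup_{T\to\infty}\,\langle w^Tw\rangle_T .
$$

A matrix $G$ is Metzler if its off-diagonal entries are nonnegative, and then $e^{sG}\ge0$ for $s\ge0$. If $G$ is also Hurwitz, then $-G^{-1}\ge0$, and this matrix decreases when the diagonal of $G$ decreases. We use the standard comparison principle for cooperative systems [14].

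For $1\le p<\infty$ and state dimension $n$, define

$$
c_p:=(1-1/p)^{p-1},\qquad L_p:=2+c_p\ln(2n+1),
$$

where $c_1=1$. In particular, $c_2=\tfrac12$.

### 2.2. Problem formulation

Consider the system

$$
\dot x=f(x,d)-\operatorname{diag}(Du)\,x,\qquad f(x,d):=A(x)x+B(x)d. \tag{1}
$$

Here $u(t)\in\mathbb R_+^m$ is the dose, $d(t)\in\mathbb R_+^q$ is the disturbance, and $D\in\mathbb R_+^{n\times m}$. The state space is $X=\prod_i[0,\bar x_i)$ with $0<\bar x_i\le\infty$.

**Assumption 1.**

(a) $A(x)$ is Metzler and $B(x)\ge0$. Their entries are locally Lipschitz and nonincreasing in $x\in X$.

(b) For $d\ge0$ and $j\ne i$, the function $f_i(x,d)$ is nondecreasing in $x_j$.

(c) For each $x\in X$, every node can be reached from a disturbance input along nonzero entries of $B(x)$ and $A(x)$.

(d) Solutions remain in $X$ for all $t\ge0$, and for all constant inputs $u=v\ge0$ and $d>0$ there is an equilibrium $y(v,d)\in X$.

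The main example is the SIS model

$$
\dot x_i=(1-x_i)\Big(\sum_ja_{ij}x_j+\sum_lb_{il}d_l\Big)-\big(\delta_i+(Du)_i\big)x_i \tag{2}
$$

on $[0,1)^n$, with $a_{ij},b_{il}\ge0$ and $\delta_i>0$. Another is the model of [1] with a logistic term $-k_ix_i^2$, $k_i>0$, added to each equation. Both satisfy (a), (b), and (d), where the equilibrium is supplied by Brouwer's theorem. Condition (c) is a property of the graph.

We fix an initial state $x(0)>0$, so that $x(t)>0$ for all $t$. The equilibrium $y(v,d)$ is also positive. Otherwise the nodes at which it vanishes would receive nothing from the other nodes or the inputs, contrary to (c). It is unique and attracts all positive solutions (Remark 3).

Let $Q\succeq0$ have nonnegative entries, let $R=\operatorname{diag}(r)\succ0$, and put

$$
J(u,d):=\limsup_{T\to\infty}\,\langle x^TQx+u^TRu\rangle_T .
$$

With suprema taken over $\|d\|_{\rm pow}\le1$, define

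$$
J_{\rm c}:=\inf_{v\ \rm constant}\,\sup_dJ(v,d),\qquad
J_{\rm o}:=\inf_u\,\sup_dJ(u,d),\qquad
J_*:=\sup_d\,\inf_uJ(u,d).
$$

Clearly $J_*\le J_{\rm o}\le J_{\rm c}$. The value $J_{\rm o}$ corresponds to the problem studied in [1]. The worst-case cost of any feedback controller, causal or not, is at least $J_*$.

**Problem 1.** Determine how large $J_{\rm c}/J_{\rm o}$ and $J_{\rm c}/J_*$ can be for systems with $n$ states, and construct constant doses that compete with time-varying ones.

## 3. Comparison with constant controls

In this section the disturbance is a constant vector $d>0$.

### 3.1. Main result

Fix $p\in[1,\infty)$ and a constant reference dose $v>0$. Let $y=y(v,d)$ and $Y=\operatorname{diag}(y)$, and set

$$
\Delta:=\operatorname{diag}(Dv),\qquad G:=Y^{-1}\big(A(y)-\Delta\big)Y,\qquad\gamma:=Y^{-1}B(y)d .
$$

The matrix $G$ is Metzler, and the equilibrium equation reads $G\mathbf 1=-\gamma\le0$. Thus $G$ generates a Markov chain with absorption rates $\gamma$. By Assumption 1(c), absorption is certain, so $G$ is Hurwitz. For $\lambda>0$,

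$$
H(\lambda):=(\lambda\Delta-G)^{-1}\ge0,\qquad \lambda H(\lambda)\Delta\mathbf 1=\mathbf 1-H(\lambda)\gamma\le\mathbf 1. \tag{3}
$$

Let $x$ solve (1) for an arbitrary control $u$, and define

$$
z_i:=\min\{1,x_i/y_i\},\qquad \omega_i:=(Du)_i/\Delta_{ii}.
$$

If $\Delta_{ii}=0$, then row $i$ of $D$ vanishes and we set $\omega_i=0$. Let $\chi_i=1$ if $z_i<1$, and $\chi_i=0$ otherwise. Finally, put $N:=2pn$. In this subsection, the constants in $O(1/T)$ may depend on the system and on $p$, $v$, $d$, $x(0)$, but not on $u$ or $T$.

We first eliminate the nonlinearity.

**Lemma 1.** *For every $i$ and almost every $t$,*

$$
\dot z_i\ \ge\ \sum_{j\ne i}G_{ij}(z_j-z_i)+\gamma_i(1-z_i)+\Delta_{ii}(1-\omega_i)z_i\chi_i. \tag{4}
$$

*Proof.* If $x_i<y_i$, parts (b) and (a) of Assumption 1 give

$$
f_i(x,d)\ \ge\ f_i(x\wedge y,d)\ \ge\ \big(A(y)Yz+B(y)d\big)_i\ =\ y_i\,(Gz+\Delta z+\gamma)_i .
$$

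Subtract $(Du)_ix_i$, divide by $y_i$, and use $G\mathbf 1=-\gamma$. On the set of times where $z_i=1$, we have $\dot z_i=0$ almost everywhere, while the right-hand side of (4) is nonpositive. ∎

The next lemma bounds a weighted fraction of the time spent below equilibrium. It is the only place where the dimension enters.

**Lemma 2.** *Let $\Pi:=H(1/N)\Delta/N$. Then*

$$
\Pi\langle\chi\rangle_T\le2\,\Pi\langle\omega^p\rangle_T+O(1/T).
$$

*Proof.* Let $g^T$ and $\mu^T$ be the $i$th rows of $H(1/N)$ and $\Pi$. Then

$$
g^TG=\mu^T-\mathrm e_i^T,\qquad g^T\Delta=N\mu^T .
$$

Add a node $0$ with $z_0:=1$ and $G_{j0}:=\gamma_j$. Place the flow $g_jG_{jk}\ge0$ on each arc $j\to k$ with $j\ge1$ and $k\ne j$. The net inflow at a node $k\ge1$ is $(g^TG)_k$, so only node $i$ can have a net outflow. By flow decomposition [15], the flow is a nonnegative combination of cycles and simple paths starting at $i$. The paths ending at $k\notin\{0,i\}$ have total weight $\mu_k$.

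Consider the sum of $z_k/z_j-1$ over the arcs of one such cycle or path. Since $z_k/z_j-1\ge\ln z_k-\ln z_j$, the sum is nonnegative on a cycle, and also on a path that ends at a node with $z_k=1$. On any other path it is at least $-n$. Therefore, at every time,

$$
\sum_{j\ge1}\sum_{k\ne j}g_jG_{jk}\Big(\frac{z_k}{z_j}-1\Big)\ \ge\ -n\,\mu^T\chi .
$$

Bernoulli's inequality gives $(1-\omega_j)\chi_j\ge(\chi_j-\omega_j^p)/p$. Multiplying (4) at node $j$ by $g_j/z_j$ and summing, we obtain

$$
\frac{\mathrm d}{\mathrm dt}\,g^T\ln z\ \ge\ -n\,\mu^T\chi+\frac Np\,\mu^T(\chi-\omega^p)\ =\ n\,\mu^T(\chi-2\omega^p).
$$

Average over $[0,T]$ and use $\ln z(T)\le0$. ∎

To turn this weighted estimate into an estimate at each node, we use the functions

$$
\psi_s(z):=\begin{cases}\Big(1+\dfrac{\ln z}{p+s}\Big)^p,& e^{-s}\le z\le1,\\[2mm] \Big(\dfrac p{p+s}\Big)^pe^sz,&0<z\le e^{-s},\end{cases}\qquad s\ge0 .
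$$

**Lemma 3.** *The function $\psi_s(z)$ is continuously differentiable in $(s,z)$, and it is positive, increasing, and concave in $z$. It satisfies $\psi_0(z)=z$, $\psi_s(1)=1$, and $0\le\partial_s\psi_s\le1$. For every $\omega\ge0$,*

$$
(1-\omega)\,z\,\psi_s'(z)\ \ge\ \partial_s\psi_s(z)-\frac{c_p\,\omega^p}{p+s}. \tag{5}
$$

*Proof.* Let $\xi:=1+\max\{\ln z,-s\}/(p+s)$, so that $p/(p+s)\le\xi\le1$. On both pieces,

$$
z\psi_s'(z)=\frac{p\,\xi^{p-1}}{p+s}\min\{1,e^sz\},\qquad\partial_s\psi_s(z)=(1-\xi)\,z\psi_s'(z).
$$

This proves the differentiability, the monotonicity, and the bounds on $\partial_s\psi_s$. The second piece is linear in $z$. On the first,

$$
z^2\psi_s''(z)=\frac{p\,\xi^{p-2}}{(p+s)^2}\big(p-1-(p+s)\xi\big)<0 .
$$

Finally, $\partial_s\psi_s-(1-\omega)z\psi_s'=(\omega-\xi)z\psi_s'$, and the maximum of $p\,\xi^{p-1}(\omega-\xi)$ over $\xi\ge0$ is $c_p\omega^p$. ∎

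Define the nonnegative $n\times m$ matrix

$$
W:=\Big(\frac2N\,H(1/N)+c_p\int_0^\infty e^{-p\lambda}H(\lambda+1/N)\,\mathrm d\lambda\Big)D\operatorname{diag}(v). \tag{6}
$$

It does not depend on $u$.

**Theorem 4.** *Let Assumption 1 hold, let $1\le p<\infty$, and let $d>0$ and $v>0$ be constant. Every row sum of $W$ is at most $L_p$. For every control $u$, every node $i$, and every $T>0$,*

$$
\frac{\langle x_i\rangle_T}{y_i(v,d)}\ \ge\ 1-\sum_{k=1}^mW_{ik}\frac{\langle u_k^p\rangle_T}{v_k^p}-O(1/T). \tag{7}
$$

*In particular, if $\bar u>0$ and $\limsup_T\langle u^p\rangle_T\le\bar u^{\,p}$, then for every $K>0$,*

$$
\liminf_{T\to\infty}\,\langle x\rangle_T\ \ge\ \Big(1-\frac{L_p}{K^p}\Big)\,y(K\bar u,d). \tag{8}
$$

*Proof.* Multiply (4) by $\psi_s'(z_i)$. Concavity gives $\psi_s'(z_i)(z_j-z_i)\ge\psi_s(z_j)-\psi_s(z_i)$, also with $1$ in place of $z_j$. For the last term, use (5) when $z_i<1$ and $\partial_s\psi_s(1)=0$ when $z_i=1$. The result is

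$$
\frac{\mathrm d}{\mathrm dt}\psi_s(z)\ \ge\ G\big(\psi_s(z)-\mathbf 1\big)+\Delta\Big(\partial_s\psi_s(z)-\frac{c_p\,\omega^p}{p+s}\Big).
$$

Fix $T$ and set $V(s):=\mathbf 1-\langle\psi_s(z)\rangle_T$ and $w:=\langle\omega^p\rangle_T$. By Lemma 3,

$$
0\le V(s)\le\langle\chi\rangle_T\le\mathbf 1,\qquad 0\le-V'(s)\le\mathbf 1 .
$$

Since $\Delta$ may be singular, put $\Delta_T:=\Delta+I/T$. Averaging the differential inequality over $[0,T]$ gives

$$
-\Delta_TV'(s)-GV(s)\ \le\ \frac{c_p}{p+s}\,\Delta w+\frac2T\,\mathbf 1 .
$$

Let $E(s):=e^{-s/N}\exp(s\Delta_T^{-1}G)$. This matrix is nonnegative and $E(s)\mathbf 1\le e^{-s/N}\mathbf 1$. It follows that

$$
-\frac{\mathrm d}{\mathrm ds}\big(E(s)V(s)\big)\ \le\ E(s)\Delta_T^{-1}\Big(\frac1N\Delta\langle\chi\rangle_T+\frac{c_p}{p+s}\,\Delta w+\frac3T\,\mathbf 1\Big). \tag{9}
$$

For $\lambda\ge0$,

$$
\int_0^\infty e^{-\lambda s}E(s)\Delta_T^{-1}\,\mathrm ds=\big((\lambda+1/N)\Delta_T-G\big)^{-1}\le H(\lambda+1/N).
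$$

Integrate (9) over $s\ge0$, using $1/(p+s)=\int_0^\infty e^{-\lambda(p+s)}\mathrm d\lambda$. This yields

$$
V(0)\ \le\ \Pi\langle\chi\rangle_T+c_p\int_0^\infty e^{-p\lambda}H(\lambda+1/N)\,\mathrm d\lambda\ \Delta w+\frac3TH(1/N)\mathbf 1 .
$$

By Lemma 2, the first term is at most $2\Pi w+O(1/T)$. By Jensen's inequality,

$$
\Delta_{ii}\,\omega_i^p\le\sum_kD_{ik}v_k\,(u_k/v_k)^p .
$$

Since $V(0)=\mathbf 1-\langle z\rangle_T$ and $z_i\le x_i/y_i$, we obtain (7).

It remains to bound the row sums. We have $D\operatorname{diag}(v)\mathbf 1=\Delta\mathbf 1$, so by (3) each row sum is at most

$$
2+c_p\int_0^\infty\frac{e^{-p\lambda}}{\lambda+1/N}\,\mathrm d\lambda
=2+c_p\int_0^\infty e^{-\tau}\ln(1+2n\tau)\,\mathrm d\tau\ \le\ L_p .
$$

Here we substituted $\tau=p\lambda$, integrated by parts, and applied Jensen's inequality. Taking $v=K\bar u$ gives (8). ∎

**Remark 1.** The proof uses Assumption 1(c) and $d>0$ only to ensure that $y>0$ and that (3) holds. Hence (7) also holds for $d=0$ at a positive endemic equilibrium, provided that $A(y)$ is irreducible and $D\neq0$.

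If the doses are subject to caps $u\le u^{\max}$, then (8) holds with $K\bar u\wedge u^{\max}$ in place of $K\bar u$. To see this, hold every drug with $K\bar u_k>u_k^{\max}$ at its cap, which only lowers $x$, and absorb its effect into $A$.

**Remark 2.** Monotonicity and concavity of $f$ alone do not give a logarithmic bound. Consider $\dot x_k=1-u_kx_k$ for $k<n$ and $\dot x_n=\min_{k<n}x_k-x_n$. Rotating slowly through the drugs at unit dose gives mean doses $1/(n-1)$, and the mean of $x_n$ is arbitrarily close to $1$. The constant doses $K/(n-1)$ give $y_n=(n-1)/K$.

### 3.2. Allocation algorithm

Let $h\ge0$ be a nonzero vector of weights. Consider the budgeted problem over all time-varying controls,

$$
\mathrm{OPT}:=\inf_u\Big\{\liminf_T\,\langle h^Tx\rangle_T\ :\ \limsup_T\,r^T\langle u^p\rangle_T\le1\Big\}.
$$

Although the problem is nonconvex, the bound (7) is affine in $\langle u^p\rangle_T$. The matrix $W$ can therefore take the place of a subgradient.

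Fix $\varepsilon\in(0,1)$, write $L=L_p$, and let $\alpha:=1/(6m(L+1)^2)$. Starting from $\pi^0=\mathbf 1/m$, repeat the following steps.

1. Define the constant dose $v^j$ by $r_k(v_k^j)^p=(L+2)\pi_k^j/\varepsilon$.
2. Compute $y^j=y(v^j,d)$ and the matrix $W^j$ in (6).
3. Let $\hat w^j$ be the probability vector proportional to $\mathbf 1/m+(W^j)^T\operatorname{diag}(h)\,y^j/(h^Ty^j)$.
4. Set $\pi^{j+1}=(1-\alpha)\pi^j+\alpha\hat w^j$.

The damped update and the logarithmic potential used below are borrowed from online learning; see [13].

**Proposition 5.** *Let Assumption 1 hold and let $d>0$ be constant. Every iterate satisfies $r^T(v^j)^p=(L+2)/\varepsilon$. For some $j\le12m(L+1)^3\ln m$,*

$$
h^Ty^j\le\mathrm{OPT}/(1-\varepsilon).
$$

*Proof.* The first claim holds because $\pi^j$ is a probability vector. Suppose the second fails. Then some feasible control has $\liminf_T\langle h^Tx\rangle_T<(1-\varepsilon)h^Ty^j$ for all these $j$. Choose times along which the lower limit is attained and $\langle u^p\rangle_T$ converges to a vector $e$. Choose a probability vector $\pi^*$ with $\pi_k^*\ge r_ke_k$.

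Put $g_k:=\hat w_k^j/\pi_k^j$, $\delta:=1/(L+1)$, and $M:=m(L+1)$. Before normalization, the vector in step 3 has sum at most $L+1$. Hence all entries of $\hat w^j$ and $\pi^j$ are at least $1/M$, so $g_k\le M$. Moreover, (7) gives

$$
\varepsilon<(L+1)\sum_k\hat w_k^j\frac{e_k}{(v_k^j)^p}\le\frac{\varepsilon}{1+\delta}\sum_k\pi_k^*g_k .
$$

Now use $\ln(1+t)\ge t-t^2$ for $t\ge-\tfrac12$, and $(g_k-1)^2\le Mg_k+1$:

$$
\sum_k\pi_k^*\ln\frac{\pi_k^{j+1}}{\pi_k^j}\ \ge\ \alpha\big((1-\alpha M)(1+\delta)-1-\alpha\big)\ \ge\ \alpha(\delta-3\alpha M)=\frac1{12m(L+1)^3}.
$$

The potential $\sum_k\pi_k^*\ln\pi_k^j$ starts at $-\ln m$ and is never positive. Summing over $j$ gives a contradiction. ∎

Each iteration requires one equilibrium and one evaluation of the matrix function (6). No optimization over signals is involved.

## 4. Robust optimal control problem

We now allow every disturbance of at most unit power, and we allow the competing controller to depend on it. A single constant dose must compete with all of these responses.

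**Theorem 6.** *Let Assumption 1 hold, let $Q\succeq0$ have nonnegative entries, and let $R\succ0$ be diagonal. Then*

$$
J_{\rm c}\le\Lambda_nJ_*,\qquad\Lambda_n:=\Big(1+\sqrt{3+\tfrac12\ln(2n+1)}\Big)^2=\tfrac12\ln n+O\big(\sqrt{\ln n}\big).
$$

We first show that spreading the disturbance power evenly costs the adversary at most a factor of two. Let $\mathcal D:=\{d\in\mathbb R^q:d>0,\ d^Td\le1\}$.

**Lemma 7.** *(a) For every constant $v\geq0$,*

$$
\sup_{\|d\|_{\rm pow}\le1}J(v,d)\le2\sup_{d\in\mathcal D}\,y(v,d)^TQ\,y(v,d)+v^TRv .
$$

*(b) Let $d^1,\dots,d^{\ell}\in\mathcal D$, let $\nu$ be a probability vector, and put $\hat d:=(\sum_a\nu_a(d^a)^2)^{1/2}\in\mathcal D$. Let $x^a$ and $\hat x$ be the solutions for $d^a$ and $\hat d$ with the same control and initial state. Then the ratios $x_i^a/\hat x_i$ are bounded, and at all times*

$$
\sum_a\nu_a\,(x^a)^TQx^a\le2\,\hat x^TQ\hat x .
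$$

*Proof.* Let $x$ and $\hat x$ be positive solutions with the same control, for a disturbance $d(t)$ and a constant disturbance $\hat d>0$. Put

$$
\zeta_i:=\max\{1,x_i/\hat x_i\}^2,\qquad\eta_l:=\max\{1,d_l/\hat d_l\}^2\le1+d_l^2/\hat d_l^2 .
$$

We claim that, almost everywhere,

$$
\dot\zeta_i\le\sum_{j\ne i}\frac{A_{ij}(\hat x)\hat x_j}{\hat x_i}(\zeta_j-\zeta_i)+\sum_l\frac{B_{il}(\hat x)\hat d_l}{\hat x_i}(\eta_l-\zeta_i). \tag{10}
$$

Where $\zeta_i=1$, the left-hand side vanishes almost everywhere and the right-hand side is nonnegative. Where $x_i>\hat x_i$, Assumption 1 gives

$$
f_i(x,d)\le f_i(x\vee\hat x,d\vee\hat d)\le\big(A(\hat x)(x\vee\hat x)+B(\hat x)(d\vee\hat d)\big)_i .
$$

When we differentiate $x_i/\hat x_i$, the diagonal and control terms cancel. We obtain (10) with $\sqrt\zeta$ and $\sqrt\eta$ in place of $\zeta$ and $\eta$. Multiplying by $2\sqrt{\zeta_i}$ and using $2s(t-s)\le t^2-s^2$ proves the claim. Since $Q$ has nonnegative entries, we also have

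$$
x^TQx\le\sum_{i,j}Q_{ij}\hat x_i\hat x_j\,\frac{\zeta_i+\zeta_j}2. \tag{11}
$$

For (a), choose times along which $\langle x^TQx\rangle_T$ tends to its upper limit and $\langle d^2\rangle_T$ converges to some $\sigma$. Then $\mathbf 1^T\sigma\le1$. For $0<\varepsilon<1$, take $\hat d^2=(1-\varepsilon)\sigma+\varepsilon\mathbf 1/q$ and $\hat x=y(v,\hat d)$.

The coefficients in (10) are now constant, and $\zeta$ is multiplied by the Hurwitz Metzler matrix $G$ of this equilibrium. Averaging (10) and multiplying by $-G^{-1}$ gives

$$
\langle\zeta_i\rangle_T\le\max_l\,\langle\eta_l\rangle_T+O(1/T).
$$

Along the chosen times, the right-hand side has upper limit at most $1+1/(1-\varepsilon)$. Apply (11) and let $\varepsilon\to0$.

For (b), we have $\zeta^a(0)=\mathbf 1$, so comparison in (10) gives $\zeta_i^a\le\max_l\eta_l^a$. The coefficients in (10) do not depend on $a$, and $\sum_a\nu_a\eta_l^a\le2$. Comparison therefore also gives $\sum_a\nu_a\zeta_i^a\le2$. Apply (11). ∎

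**Remark 3.** For constant inputs $u=v$ and $d=\hat d>0$, inequalities (4) and (10), with $\hat x=y(v,d)$, reduce to $\dot z\ge G(z-\mathbf 1)$ and $\dot\zeta\le G(\zeta-\mathbf 1)$. These do not require $v>0$. Hence every positive solution converges to $y(v,d)$, and the equilibrium is unique.

*Proof of Theorem 6.* Write $\Lambda=\Lambda_n$ and $\theta:=1-L_2/\Lambda$. The definition of $\Lambda$ gives $\Lambda-L_2=2\sqrt\Lambda$, so $\theta>0$ and $\Lambda\theta^2=4$. We may assume $J_*<\infty$. Fix $\Gamma>J_*$.

For $d\in\mathcal D$, let $C_d$ be the set of $e\in\mathbb R_+^m$ such that

$$
\frac{\theta^2}2\,y(v,d)^TQ\,y(v,d)+r^Te\le\Gamma\quad\text{for all } v>0\text{ with }v^2>\Lambda e. \tag{12}
$$

This set is bounded because $r>0$. It is closed because the condition $v^2>\Lambda e$ is open in $e$. We show that any finitely many of these sets, $C_{d^1},\dots,C_{d^\ell}$, have a common point.

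Let $\mathcal S\subset\mathbb R_+^\ell\times\mathbb R_+^m$ consist of the pairs $(s,e)$ for which there are a control $u$ and a sequence $T\to\infty$ with

$$
\langle(x^a)^TQx^a\rangle_T\to s_a\quad(a=1,\dots,\ell),\qquad\langle u^2\rangle_T\to e .
$$

Given a probability vector $\nu$, form $\hat d$ as in Lemma 7(b) and choose $u$ with $J(u,\hat d)<\Gamma$. That lemma shows that all the averages above are bounded for large $T$. It also shows that any limit point satisfies

$$
\sum_a\nu_a\big(s_a/2+r^Te\big)<\Gamma .
$$

Since $\nu$ was arbitrary, the separating hyperplane theorem gives a pair $(s,e)$ in the convex hull of $\mathcal S$ with

$$
s_a/2+r^Te<\Gamma\quad\text{for all }a. \tag{13}
$$

Fix $a$ and $v>0$. Let $y=y(v,d^a)$, and let $W$ be the matrix (6) for $p=2$. We have $x^TQx\ge2\theta\,y^TQx-\theta^2y^TQy$ and $Qy\ge0$. Hence (7) gives

$$
s_a\ \ge\ 2\theta\sum_i(Qy)_i\,y_i\Big(1-\sum_kW_{ik}\frac{e_k}{v_k^2}\Big)-\theta^2y^TQy
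$$

on $\mathcal S$. This inequality is affine in $(s,e)$, so it holds on the convex hull. If $v^2>\Lambda e$, each bracket is at least $\theta$, and so $s_a\ge\theta^2y^TQy$. With (13), this shows that $e\in C_{d^a}$ for every $a$.

By compactness, there is an $e$ that lies in $C_d$ for all $d\in\mathcal D$. Take $v^2=\Lambda e+\varepsilon\mathbf 1$. Lemma 7(a), (12), and $\Lambda\theta^2=4$ give

$$
J_{\rm c}\le\Lambda(\Gamma-r^Te)+\Lambda\,r^Te+\varepsilon\,r^T\mathbf 1=\Lambda\Gamma+\varepsilon\,r^T\mathbf 1 .
$$

Let $\varepsilon\to0$ and $\Gamma\to J_*$. ∎

## 5. Application to drug therapy

### 5.1. Probability of treatment failure

Suppose that an infected cell of strain $i$ produces cells of strain $j$ at rate $a_{ij}$ and dies at rate $\delta_i+(Du(t))_i$. It also founds a fully resistant clone at rate $b_i$. Cells act independently, and every strain can lead to resistance. A latent reservoir seeds strain $i$ at Poisson rate $h_i$, starting from no cells. For an open-loop schedule, the expected cell counts obey a linear positive system of the type studied in [1].

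Say that treatment has failed at time $T$ if a resistant clone has appeared or an infected cell is present. Let $x_i(t)$ be the probability that a cell of strain $i$ alive at time $T-t$ causes failure. Conditioning on the first event shows that $x$ solves (2) with $d=1$, control $u(T-t)$, and $x(0)=\mathbf 1$. The probability of avoiding failure is

$$
\exp\big(-T\langle h^Tx\rangle_T\big).
$$

This solution dominates the one that starts at the reference equilibrium, and the error in (7) is uniform in the control. Hence every schedule with $\langle u\rangle_T\le\bar u$, where $\bar u>0$, has failure rate

$$
\langle h^Tx\rangle_T\ \ge\ \Big(1-\frac{2+\ln(2n+1)}K\Big)\,h^Ty(K\bar u,1)-O(1/T).
$$

Here $h^Ty(K\bar u,1)$ is the long-run failure rate of the constant dose $K\bar u$. The next example, with its schedule reversed in time, shows that the logarithm is necessary. Thus scheduling can greatly reduce the failure rate even though the mean dynamics are linear.

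### 5.2. An example

**Theorem 8.** *Let $1\le p<\infty$, $0<\sigma\le1$, and $\varepsilon>0$. For all sufficiently large $n$ there are an SIS network (2) with $n$ nodes and $m=q=1$ that satisfies Assumption 1, a set $\mathcal I$ of at least $(1-\varepsilon)n$ nodes, and a periodic control $u$ such that:*

*(a) $\lim_T\langle u^p\rangle_T\le(1+\varepsilon)\,\sigma/(c_p\ln n)$;*

*(b) under $u$, $\limsup_T\langle x_i\rangle_T\le1-\sigma+\varepsilon/\ln n$ for every $i\in\mathcal I$ and every disturbance;*

*(c) $y_i(v,1)\ge1-1/n$ for every $i\in\mathcal I$ and every constant dose $v\le1$.*

*Consequently, the coefficient $c_p$ in Theorem 4 cannot be lowered. Over all problems with $n$ states and $J_*>0$ that satisfy the hypotheses of Theorem 6,*

$$
\sup\frac{J_{\rm c}}{J_{\rm o}}=\big(\tfrac12+o(1)\big)\ln n,\qquad\sup\frac{J_{\rm c}}{J_*}=\big(\tfrac12+o(1)\big)\ln n .
$$

The network is a chain in which both replication and drug sensitivity increase geometrically upstream. One pulse suppresses each node deeply enough that the deficit survives its journey downstream, and the longest journey takes a time of about $\ln n$.

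*Proof.* Fix a small $\kappa\in(0,1/10)$ and set

$$
\ell:=\lfloor\kappa n\rfloor,\qquad\delta:=\frac{\ell}{(1-2\kappa)\ln n},\qquad\beta_k:=n^\kappa(1+1/\delta)^{k-1}.
$$

For $k\le\ell+1$ and large $n$, we have $\beta_k\le n^\kappa e^{\ell/\delta}=n^{1-\kappa}\le\kappa^2\delta$. With $\mathcal I:=\{\ell+2,\dots,n\}$, the network is

$$
\begin{aligned}
\dot x_k&=(1-x_k)(\delta+\beta_k)\,x_{k+1}-(\delta+\beta_ku)\,x_k,&&1\le k\le\ell,\\
\dot x_{\ell+1}&=(1-x_{\ell+1})\,d-x_{\ell+1},\\
\dot x_i&=(1-x_i)\,n^3x_1-nx_i,&&i\in\mathcal I .
\end{aligned}
$$

*Constant doses.* If $d=1$ and $v\le1$, then $y_{\ell+1}=1/2$ and $1/y_k\le1+1/y_{k+1}$ for $k\le\ell$. Hence $y_1\ge1/(\ell+2)\ge1/n$, and $y_i\ge n/(n+1)$ on $\mathcal I$. This proves (c).

*Pulses.* Let $a:=1/(p-1)$ if $p>1$, and $a:=1/\kappa$ if $p=1$. Put $P_0:=(1-4\kappa)\ell/\delta$ and $P:=P_0/\sigma$. Let $u$ have period $P$, with

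$$
u(t)=(1+\kappa^2)(1+a)e^{-at},\qquad0\le t<P .
$$

Since $(1+a)^p/(pa)\le(1+\kappa)/c_p$,

$$
\langle u^p\rangle_P\le\frac{(1+\kappa^2)^p(1+\kappa)}{(1-4\kappa)(1-2\kappa)}\cdot\frac{\sigma}{c_p\ln n}.
$$

This proves (a) when $\kappa$ is small.

Measure time from the start of any period. The chain satisfies

$$
\dot x_k\le(\delta+\beta_k)x_{k+1}-(\delta+\beta_ku)x_k,\qquad1\le k\le\ell. \tag{14}
$$

We construct two supersolutions of this linear system.

Let $\vartheta(t):=(1+\kappa^2)(1-e^{-at})$, so that $|1-\vartheta|\le1$ and $u-\dot\vartheta=1+\kappa^2-\vartheta$. Put $\varphi_k:=e^{-\vartheta\beta_k}$. Using $\beta_{k+1}-\beta_k=\beta_k/\delta\le\kappa^2$ and $e^w\le1+w+w^2$ for $|w|\le1$, we get

$$
(\delta+\beta_k)\frac{\varphi_{k+1}}{\varphi_k}-\delta\ \le\ \delta\big(e^{(1-\vartheta)\beta_k/\delta}-1\big)\ \le\ \beta_k(1-\vartheta+\kappa^2)\ =\ \beta_ku+\frac{\dot\varphi_k}{\varphi_k}.
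$$

Thus $\varphi$ is a supersolution. So is

$$
\tilde\varphi_k:=\exp\big(\kappa(1+3\kappa)\delta t-\kappa(\ell+1-k)\big),
$$

because $u\ge0$ and $(1+\kappa^2)e^\kappa-1\le\kappa+3\kappa^2$.

We have $x_k(0)\le1=\varphi_k(0)$, and $x_{\ell+1}(t)\le1\le\tilde\varphi_{\ell+1}(t)$ for every disturbance. Comparison in (14) gives $x_k\le\varphi_k+\tilde\varphi_k$. In particular, for large $n$,

$$
x_1(t)\le e^{-\vartheta(\kappa)n^\kappa}+e^{-\kappa^2\ell}\le n^{-3},\qquad\kappa\le t\le P_0 .
$$

On this interval $\dot x_i\le1-nx_i$ for $i\in\mathcal I$. Hence $x_i\le2/n$ on $[2\kappa,P_0]$, and the mean of $x_i$ over each period is at most $1-\sigma+2\kappa/P_0+2/n$. This proves (b) for small $\kappa$ and large $n$.

*Consequences.* Take $\sigma=1$. If (8) held with a constant $L$ in place of $L_p$, then (a)–(c) with $K\bar u=1$ would force $L\ge(1-o(1))\,c_p\ln n/(1+\varepsilon)$.

Next take $p=2$, $Q=\mathrm e_n\mathrm e_n^T$, and $R=1$. A constant dose $v>1$ costs more than $1$. By (c) and Remark 3, a constant dose $v\le1$ costs at least $(1-1/n)^2$ under the disturbance $d=1$. By (a), (b), and $x_n^2\le x_n$, we have $J_{\rm o}\le(2+3\varepsilon)/\ln n$. Since $\varepsilon$ is arbitrary and $J_*\le J_{\rm o}$, both suprema are at least $(\tfrac12-o(1))\ln n$. Theorem 6 gives the matching upper bound. ∎

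## 6. Concluding remarks

For the saturating monotone systems of Assumption 1, constant controls need not be optimal, but their loss is at most logarithmic in the number of states. The worst-case factor is asymptotically $\ln n$ for the mean dose and $\tfrac12\ln n$ for the worst-case quadratic cost. Periodic pulses of one drug already attain these factors. Feedback, knowledge of the disturbance, and additional drugs do not increase the worst-case gap to leading order.

The results bound the optimal cost and do not identify the optimal schedule of a given network. The extremal networks are long chains with widely spread drug sensitivities, and more homogeneous networks may have a smaller gap. Competition between strains violates Assumption 1(b) and is not covered.
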